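# COMPONENT RISK AND SUBVECTOR MINIMAXITY IN THE ESTIMATION OF NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

## Summary

The mean of a $p$-variate normal distribution with identity covariance is to be estimated under squared error. Call an estimator $k$-minimax if every set of $k$ or more of its components is minimax for the corresponding means. Ordinary minimaxity is the case $k=p$. For all $3\le k\le p$ and $\varepsilon>0$, we consider the $k$-minimax estimators whose maximum component risk is at most $1+\varepsilon$. Their largest saving in risk per component at the origin is shown to be, within absolute constant factors, $\{\rho\log(e/\rho)\}^{1/2}$, where $\rho=\min\{\varepsilon,1/\log(e+p/k^2)\}$. An explicit estimator attains this order. For fixed finite $\varepsilon$ and $p\to\infty$, the largest saving converges to the best value allowed by the component bound alone if and only if $k/\sqrt p\to\infty$. In contrast, the rule of Alam and Mitra can be $k$-minimax only for $k\ge p/2+1$, and its maximum component risk is bounded away from 1 whenever it is minimax.

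*Key words and phrases:* Normal means, component risk, minimax estimator, weighted quadratic loss, restricted Bayes rule.

## 1. Introduction

When $p\ge3$ normal means are estimated together, the rule of James and Stein [14] has smaller total risk than the maximum likelihood estimator (MLE). The benefit is not shared evenly, and the risk of one component can be about $p/4$ times that of the MLE. Efron and Morris [11] reduced this excess by limited translation. Alam and Mitra [2] introduced for the same purpose a family $\eta$, indexed by $\alpha\ge1$. They proved that $\eta$ is minimax for $\alpha\le p/2$, and tabulated its maximum component risk, in the positive-part version, against its saving in risk at the origin.

This leaves two questions. How much can a minimax rule save when its component risks may not exceed a prescribed $1+\varepsilon$? And can the protection which minimaxity gives to the whole vector be given to every group of $k$ components? We answer both in terms of the saving at the origin.

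- For all $3\le k\le p$ and $\varepsilon>0$, we find the largest saving up to absolute constants (Theorem 4.1). For instance, an estimator can be minimax on *every* set of three or more components, have maximum component risk $1+O(1/\log p)$, and still save a total of order $p(\log\log p/\log p)^{1/2}$. No larger order is possible.
- For fixed finite $\varepsilon$ and $p\to\infty$, minimaxity on all sets of $k$ components costs nothing in the limit exactly when $k/\sqrt p\to\infty$ (Theorem 5.1). The case $k=p$ gives the exact limiting solution of the problem studied in [2].
- If $k/\sqrt p\to\infty$ and $\alpha/p$ has a finite positive limit, then for large $p$ some $k$-minimax estimator has both a smaller maximum component risk and a larger saving than $\eta$ (Theorem 6.2).

The existence of $k$-minimax estimators other than the MLE is known. Brown [7] and Shinozaki [17] studied simultaneous improvement under classes of weighted losses, and Alam [1] showed that a subfamily of Stein's rules is minimax on any $k$ components. However, a $k$-minimax rule of the James–Stein or Alam–Mitra form saves at most $4k$ in total, whatever its shrinkage constant (Theorem 6.1). The truncated rules of Stein [18] and Dey and Berger [10], and the thresholding rules of Zhou and Hwang [19] and Maruyama [16], were designed for minimaxity under the total loss. A bound on the maximum risk in one dimension is the restricted Bayes problem of Hodges and Lehmann [13]. Bickel [4] treated it for a point mass at the origin, and Koenker and Gu [15] give an empirical Bayes version with asymptotic guarantees. These restricted Bayes rules are not required to be minimax. We know of no earlier determination of the largest saving under $k$-minimaxity.

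The estimators are defined in Section 2, and their risks are bounded in Section 3. Sections 4 and 5 treat the largest saving, and Section 6 contains the comparisons. Four lemmas are proved in the Appendix. The variance is assumed known throughout. The constants have not been optimized, and we do not claim a numerical gain over $\eta$ in the small dimensions tabulated in [2].

## 2. Estimators $\xi$ and $\delta^\circ$

Let $X\sim N(\theta,I_p)$, $S=\|X\|^2$ and $\lambda=\|\theta\|^2$. For an estimator $\delta$ and a set $A\subset\{1,\dots,p\}$, put

$$\Delta_i(\delta,\theta)=E(\delta_i-\theta_i)^2-1,\qquad \Delta_A(\delta,\theta)=\sum_{i\in A}\Delta_i(\delta,\theta).$$

The maximum component risk (MCR) of $\delta$ is $1+\sup_{i,\theta}\Delta_i(\delta,\theta)$. We call $\delta$ *$k$-minimax* if $\Delta_A(\delta,\theta)\le0$ for all $\theta$ and all $A$ with $|A|=k$.

By averaging, such an estimator is minimax under every loss $\sum w_i(\delta_i-\theta_i)^2$ with $w_i\ge0$ and $\sum w_i\ge k\max w_i$. In particular it is minimax on every set of $k$ or more components. For $k\le2$ only the MLE qualifies, since it is admissible in dimensions one and two and the loss is strictly convex. We therefore take $3\le k\le p$.

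The *saving* of $\delta$ is

$$s(\delta)=-\frac1p\sum_{i=1}^p\Delta_i(\delta,0).$$

Apart from a factor $1-2/p$, this is the index used in [2]. Let $s_p(k,\varepsilon)$ be the supremum of $s(\delta)$ over all $k$-minimax estimators with MCR at most $1+\varepsilon$. The estimator of Alam and Mitra is

$$\eta_i=\Big(1-\frac{p-2}{T_i}\Big)X_i,\qquad T_i=(\alpha-1)X_i^2+S,\tag{2.1}$$

and $\eta^+$ is obtained by taking the positive part of the factor multiplying $X_i$.

We replace $S$ by a different statistic. Choose $\tau\ge0$ with $\tau^2\ge2\log(p/k^2)$. Let $Y_j=\{(|X_j|-\tau)^+\}^2$, let $q(t)$ be the mean of $Y_j$ when $\theta_j=t$, and let $q_0=q(0)$. Write $\phi$ and $\psi$ for the $N(0,1)$ and $N(0,2)$ densities. The function $q$ is even with $0\le q''\le2$, and $q_0=2\int_0^\infty u^2\phi(u+\tau)\,du$. Hence

$$0\le q(t)-q_0\le t^2,\qquad q_0\le e^{-\tau^2/2}\le\min(1,k^2/p).\tag{2.2}$$

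Define

$$L=4\tau^2+36,\qquad U=L+\frac1k\Big(\sum_{j=1}^pY_j-(p-k)q_0\Big)^+ .\tag{2.3}$$

The first estimator is

$$\xi_i=\Big(1-\frac1{10W_i}\Big)X_i,\qquad W_i=U+\frac{X_i^2}{60}.\tag{2.4}$$

Next, put $M_n=1+ne^{(n-1)^2}$, and choose a positive integer $n$ with

$$3M_n^2\le2\sqrt L.\tag{2.5}$$

The value $n=1$ is always allowed. Let

$$K_n(t)=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\cos jt$$

be the Fejér kernel, so that $K_n\ge0$ and $K_n(0)=n$. Let

$$h(x)=\int_0^x\phi(u)\Big\{1+\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)e^{j^2}\cos 2ju\Big\}\,du .$$

The proposed estimator is

$$\delta^\circ=\frac{1999\,\xi+\zeta}{2000},\qquad\text{where}\quad \zeta_i=X_i-\frac{h(X_i)}{\sqrt U}.\tag{2.6}$$

The motivation is as follows. Shrinkage must weaken as soon as some $k$ of the means are large. The statistic $S/k$ reacts to this, but it contains noise of size $p/k$, which suppresses the shrinkage even at the origin. Thresholding and centering remove this noise. Statistics of the same kind, with thresholds of the same order, are used by Collier, Comminges and Tsybakov [9] to estimate $\|\theta\|^2$ under sparsity. The term $X_i^2/60$ in $W_i$ is the device of Alam and Mitra for protecting a single component. The rule $\xi$ gains an amount of order $1/U$ per component on every set of size $k$. This pays for the worst-case cost of $\zeta$, which in return gains the larger amount $n/\sqrt U$ at a zero mean.

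## 3. Minimax property and maximum component risk of $\delta^\circ$

Put

$$V=V(\theta)=L+4+\frac1k\sum_{j=1}^p\{q(\theta_j)-q_0\}.$$

By (2.2), $V\le L+4+\lambda/k$.

**THEOREM 3.1.** *Let $3\le k\le p$, and let $\tau$ and $n$ be as in Section 2. For all $\theta$, all $i$ and all $A$ with $|A|\ge k$,*

$$\Delta_i(\xi,\theta)\le\frac9{4L},\qquad \Delta_A(\xi,\theta)\le-\frac{|A|}{120V},\tag{3.1}$$

$$\Delta_i(\delta^\circ,\theta)\le\frac3L,\qquad \Delta_A(\delta^\circ,\theta)\le-\frac{|A|}{400V}-\frac1{1000\sqrt V}\sum_{i\in A}\psi(\theta_i)K_n(\theta_i).\tag{3.2}$$

*In particular, both estimators are $k$-minimax.*

PROOF. By averaging over subsets we may assume $|A|=k$. We use Stein's identity [18],

$$\Delta_i(X+g,\theta)=E(2\partial_ig_i+g_i^2).$$

It applies because the functions $g_i$ below are locally Lipschitz, with $g_i$ and $\partial_ig_i$ bounded. Almost everywhere $|\partial_iU|\le2\sqrt{Y_i}/k$, and (2.2) gives $Y_i\le kU+k^2$. Therefore

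$$0\le X_i\,\partial_iU\le\tfrac23X_i^2,\qquad(\partial_iU)^2\le4U.\tag{3.3}$$

For $g_i=-X_i/(10W_i)$ we obtain

$$2\partial_ig_i+g_i^2=-\frac1{5W_i}+\frac{X_i\partial_iU+X_i^2/30}{5W_i^2}+\frac{X_i^2}{100W_i^2}\le-\frac1{5W_i}+\frac{3X_i^2}{20W_i^2}.$$

Since $W_i^2\ge UX_i^2/15$, the right side is at most $9/(4L)$. Since $1/W_i\ge1/U-X_i^2/(60U^2)$, it is also at most $-1/(5U)+23X_i^2/(150U^2)$. Lemma 1 of the Appendix now gives

$$\Delta_A(\xi,\theta)\le k\Big(-\frac15+\frac{23}{120}\Big)E\frac1U=-\frac k{120}E\frac1U.\tag{3.4}$$

The same lemma gives $EU\le V$, so (3.1) follows from Jensen's inequality.

Now take $g_i=-h(X_i)/\sqrt U$. From (3.3), the inequality $2|h|\le1+h^2$ and Lemma 2,

$$2\partial_ig_i+g_i^2\le-\frac{2h'(X_i)}{\sqrt U}+\frac{1+2h(X_i)^2}U\le-\frac{2h'(X_i)}{\sqrt U}+\frac{10+3M_n^2\phi(X_i)}U .$$

Let $U_i$ be the value of $U$ with $X_i$ replaced by 0. It is independent of $X_i$, and $L\le U_i\le U\le U_i+X_i^2/3$. Thus

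$$0\le U_i^{-1/2}-U^{-1/2}\le\frac{X_i^2}{3U\sqrt L}.$$

We have $x^2|h'(x)|\le M_nx^2\phi(x)\le\sqrt L$. Replacing $U$ by $U_i$ in the term containing $h'$ therefore costs at most $1/U$. Moreover, $3M_n^2/U\le2/\sqrt{U_i}$ by (2.5). Hence

$$2\partial_ig_i+g_i^2\le\frac{11}U-\frac{2\{h'(X_i)-\phi(X_i)\}}{\sqrt{U_i}}.$$

Independence, Lemma 2 and the bound $EU_i^{-1/2}\ge V^{-1/2}$ yield

$$\Delta_i(\zeta,\theta)\le11\,E\frac1U-\frac{2\psi(\theta_i)K_n(\theta_i)}{\sqrt V}.\tag{3.5}$$

Each component risk is convex in the estimator. Since

$$\frac94+\frac{11}{2000}<3,\qquad-\frac{1999}{2000\cdot120}+\frac{11}{2000}<-\frac1{400},$$

the bounds (3.2) follow from (3.1), (3.4) and (3.5). ∎

The gain is not confined to the origin. Take $k=3$, $n=1$ and $\tau=2\sqrt{\log p}$. If $\max_j|\theta_j|\le\frac12\sqrt{\log p}$, then $q(\theta_j)\le e^{-(\tau-|\theta_j|)^2/2}\le1/p$, and so $V\le L+5$. This 3-minimax estimator has MCR at most $1+3/(16\log p)$. By (3.2), it reduces the total risk by at least a constant multiple of $p/\sqrt{\log p}$, uniformly on any cube $[-R,R]^p$ with $R$ fixed.

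## 4. Order of the largest saving

For a one-dimensional rule based on one $N(t,1)$ observation, let $r(t)$ denote its risk. Define

$$s_*(\varepsilon)=\sup\{1-r(0):\ r(t)\le1+\varepsilon\ \text{for all }t\}.$$

This is the value of the problem studied by Bickel [4]. Also let $\omega(\rho)=\{\rho\log(e/\rho)\}^{1/2}$, which is increasing on $(0,1]$.

**THEOREM 4.1.** *There are absolute constants $0<c<C$ such that, for all $3\le k\le p$ and $0<\varepsilon\le\infty$,*

$$c\,\omega(\rho)\le s_p(k,\varepsilon)\le C\,\omega(\rho),\qquad\rho=\min\Big\{\varepsilon,\frac1{\log(e+p/k^2)}\Big\}.$$

*The lower bound is achieved by $\delta^\circ$ with $\tau^2=2/\rho$ and the largest $n$ allowed by (2.5). Moreover, $s_p(k,\varepsilon)\le s_*(\varepsilon)$.*

PROOF. *Lower bound.* The stated $\tau$ is allowed in Section 2, and $L=8/\rho+36$. By Theorem 3.1, $\delta^\circ$ is $k$-minimax with MCR at most $1+\rho$. Also $V(0)\le48/\rho$. The maximality of $n$ gives $2\sqrt L<3M_{n+1}^2\le3e^{6n^2}$, so that $13n^2\ge\log L\ge\log(e/\rho)$. By (3.2),

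$$s(\delta^\circ)\ge\frac{\psi(0)\,n}{1000\sqrt{V(0)}}\ge c\,\omega(\rho).$$

*Upper bound.* Let $\delta$ be $k$-minimax with MCR at most $1+\varepsilon$. Averaging over permutations of the coordinates preserves both properties and does not reduce the saving. We may thus assume that $\delta$ is permutation equivariant. Write $1_A$ for the indicator vector of $A$. At $\theta=t1_A$ all components in $A$ have the same risk, so

$$\Delta_1(\delta,0)=-s(\delta),\qquad\Delta_1(\delta,t1_A)\le0\quad\text{if }1\in A,\ |A|=k.\tag{4.1}$$

Lemma 4 associates with $\delta_1$ a one-dimensional rule. By (A.4), its risk satisfies $r\le1+\varepsilon$ and $r(0)\le1-s(\delta)$. Hence $s(\delta)\le s_*(\varepsilon)$. If $\varepsilon\le1$, Lemma 3 also gives $s(\delta)\le85\,\omega(\varepsilon)$.

It remains to show that $s(\delta)\le C\omega(1/\ell)$, where $\ell=\log(e+p/k^2)$. Put $R=(\ell/2)^{1/2}$, and replace $\delta_1$ by its projection onto $[-R,R]$. This does not increase its risk when $|\theta_1|\le R$. Apply Lemma 4 to the projected estimator, for which $\bar v\le R^2$. For $|t|\le R$,

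$$\chi(t)\le\exp\Big(\frac{e^{\ell/2}}{e^\ell-e}\Big)-1=O(e^{-\ell/2})\qquad(\ell\to\infty).$$

By (4.1) and (A.5), there is an absolute constant $\ell_0\ge2$ such that, if $\ell\ge\ell_0$,

$$r(t)\le\{1+R\chi(t)^{1/2}\}^2\le1+R^{-2}\qquad(|t|\le R).$$

Lemma 3 then gives $s(\delta)\le1-r(0)\le85\,\omega(2/\ell)\le85\sqrt2\,\omega(1/\ell)$. For $\ell<\ell_0$ the bound $s(\delta)\le1$ suffices. ∎

Thus for $k\ge\sqrt p$ and $\varepsilon\le1$ the largest saving has order $\omega(\varepsilon)$, uniformly in $p\ge3$. This includes ordinary minimaxity. For fixed $\varepsilon$ and $3\le k\le p^\gamma$, with $\gamma<1/2$ fixed, it has order $(\log\log p/\log p)^{1/2}$ as $p\to\infty$.

## 5. Exact limit of the largest saving

The proof that $s(\delta)\le s_*(\varepsilon)$ used only the bound on the MCR. Conversely, a one-dimensional rule can be applied to each coordinate separately. Hence $s_*(\varepsilon)$ is the largest saving when no minimaxity is required.

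**THEOREM 5.1.** *Fix $0<\varepsilon<\infty$, and let $p\to\infty$ with $3\le k=k_p\le p$. Then*

$$s_p(k,\varepsilon)\to s_*(\varepsilon)\quad\text{if and only if}\quad k/\sqrt p\to\infty .$$

PROOF. *Sufficiency.* Theorem 4.1 shows that $s_*(\varepsilon)>0$. Take any one-dimensional rule $x+f(x)$ with risk $1+d(t)$, where $d\le\varepsilon$ and $d(0)<0$. It suffices to construct, for large $p$, $k$-minimax estimators with MCR at most $1+\varepsilon$ and saving at least $-d(0)-o(1)$. In this part of the proof, $C$ denotes constants depending only on $f$ and $\varepsilon$.

Write $E_t$ for expectation when $x\sim N(t,1)$. We have $E_tf^2\le B=(1+\sqrt{1+\varepsilon})^2$ for all $t$. The function $d$ is continuous, negative at 0 and bounded above. Also $z^2\phi(z)\le2\{\phi(z-1)+\phi(z+1)\}$. It follows that

$$d(t)\le Ct^2,\qquad E_t\{(x-t)^2f(x)^2\}\le4B.\tag{5.1}$$

Put $\kappa=(k/\sqrt p)^{1/2}$ and $m=\kappa\sqrt p=k/\kappa$. We may assume $\kappa\ge2$, so that $2\le m\le p\le m^2$. Define

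$$w(X)=\exp\{-(S-p)^+/m\},\qquad\beta_i=X_i+w(X)f(X_i).$$

Where $S=p+mz$ with $z>0$, we have $\|\nabla w\|=2(p+mz)^{1/2}e^{-z}/m\le2/\kappa$. So $w$ has Lipschitz constant at most $2/\kappa$.

Let $w_i\in[0,1]$ be the value of $w$ with $X_i$ replaced by $\theta_i$. It is independent of $X_i$. By convexity, conditionally on the other coordinates, the random variable $X_i+w_if(X_i)$ has mean squared error at most $1+d(\theta_i)Ew_i$. By (5.1), its $L^2$ distance from $\beta_i$ is at most $4\sqrt B/\kappa$. Hence

$$\Delta_i(\beta,\theta)\le d(\theta_i)Ew_i+C/\kappa.\tag{5.2}$$

We need a second bound for large $\lambda$. With $\gamma=1+2/m$,

$$e^{-x^2/m}\phi(x-t)=e^{-t^2/(m+2)}\,\phi\big(\sqrt\gamma\,(x-t/\gamma)\big).$$

We use $w^2\le e^{-(S-p)/m}$, then $\phi(\sqrt\gamma z)\le\phi(z)$ in the $i$-th coordinate, and finally $\log\gamma\ge2/m-2/m^2$. This gives

$$E\{w(X)^2f(X_i)^2\}\le Be^{p/m}\gamma^{-(p-1)/2}e^{-\lambda/(m+2)}\le e^2Be^{-\lambda/(2m)}.$$

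By the Cauchy–Schwarz inequality,

$$\Delta_i(\beta,\theta)\le Ce^{-\lambda/(4m)}.\tag{5.3}$$

Let $|A|=k$ and $u=\lambda/k$. If $u\le\kappa^{-1/2}$, then (5.1) and (5.2) give $\Delta_A(\beta,\theta)\le Ck\kappa^{-1/2}$. If $u>\kappa^{-1/2}$, then (5.3) and $\lambda/m=\kappa u$ give $\Delta_A(\beta,\theta)\le Ck/(\kappa u)$. In both cases

$$\Delta_A(\beta,\theta)\le\frac{Ck\,\kappa^{-1/2}}{1+u}.\tag{5.4}$$

Now take $\xi$ with $\tau^2=2/\varepsilon$, which is allowed because $k^2\ge p$. By (3.1),

$$\Delta_i(\xi,\theta)\le\frac\varepsilon2,\qquad\Delta_A(\xi,\theta)\le-\frac k{120(L+4+u)},$$

where $L$ depends only on $\varepsilon$. Let $\nu=C'\kappa^{-1/2}$, with $C'$ a sufficiently large constant. For large $p$ we have $\nu<1$. By (5.2), (5.4) and convexity, $(1-\nu)\beta+\nu\xi$ is then $k$-minimax, and its MCR is at most $1+\varepsilon$.

At the origin, $1-Ew_i\le E(S-p)^+/m\le\sqrt2/\kappa$. By (5.2), the saving of this estimator is at least $-d(0)-O(\kappa^{-1/2})$, as required.

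*Necessity.* Suppose that $s_p(k,\varepsilon)\to s_*(\varepsilon)$ while $k^2/p$ stays bounded along a subsequence. Along it, choose permutation equivariant $k$-minimax estimators with MCR at most $1+\varepsilon$ whose savings tend to $s_*(\varepsilon)$. Let $r_p$ and $\bar v_p$ be the corresponding functions of Lemma 4.

By (A.4), both $r_p$ and $\bar v_p$ are at most $1+\varepsilon$. Thus $r_p(0)\ge1-s_*(\varepsilon)$, and (A.4) at $t=0$ forces $\bar v_p(0)\to0$. Since $\phi(x-t)=e^{t^2/2}\{\phi(x)\phi(x-2t)\}^{1/2}$, the Cauchy–Schwarz inequality gives

$$\bar v_p(t)\le e^{t^2/2}\{\bar v_p(0)\,\bar v_p(2t)\}^{1/2}\to0,$$

uniformly on bounded intervals. On such intervals $\chi(t)$ stays bounded. By (4.1) and (A.5), for each $\rho\in(0,1]$ we eventually have $r_p(t)\le1+\rho$ for $|t|\le\rho^{-1/2}$. Lemma 3 gives $s_*(\varepsilon)\le85\,\omega(\rho)$. Letting $\rho\to0$ contradicts $s_*(\varepsilon)>0$. ∎

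## 6. Comparison with $\eta$ and the limited translation rule

The first result extends the minimax theorem of [2] to subvectors, and shows that its condition is necessary. The proof of sufficiency is the argument of [2], applied to a subset.

**THEOREM 6.1.** *Let $3\le k\le p$, $\alpha\ge1$ and $a>0$.*

(i) *The estimator with components $(1-a/T_i)X_i$ is $k$-minimax if and only if $a+2\alpha\le2(k-1)$. Its saving is then at most $4(k-2)/(p-2)$. In particular, $\eta$ is $k$-minimax if and only if $\alpha\le k-p/2$.*

(ii) *There is an absolute constant $c_*>0$ such that the MCR of $\eta$ is at least $1+c_*$ whenever $\eta$ is minimax.*

PROOF. (i) Stein's identity gives

$$\Delta_i=a\,E\{(4\alpha+a)X_i^2/T_i^2-2/T_i\}.\tag{6.1}$$

For fixed $S$, the ratio $X_i^2/T_i$ is increasing and concave in $X_i^2$, while $1/T_i$ is nonincreasing. For $|A|=k$, Chebyshev's sum inequality and Jensen's inequality give

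$$\sum_{i\in A}\frac{X_i^2}{T_i^2}\le\frac1{\alpha+k-1}\sum_{i\in A}\frac1{T_i}.$$

This proves sufficiency.

For necessity, take $\theta=t1_A$ and let $t\to\infty$. Then $t^2/S\to1/k$ in probability. Also $E(1/S)=E(p-2+2J)^{-1}\sim1/\lambda$, where $J$ is Poisson with mean $\lambda/2$. So $t^2/S$ converges in $L^1$. The integrand in (6.1) is bounded in absolute value by a multiple of $1/S$, and hence, for $i\in A$,

$$t^2\Delta_i\to\frac{a\{a+2\alpha-2(k-1)\}}{(\alpha+k-1)^2}.$$

This proves necessity. Finally, (6.1) at the origin bounds the saving by $2aE(1/S)=2a/(p-2)$, and $a\le2(k-2)$.

(ii) Let $\alpha\le p/2$, and suppose that the MCR is at most $1+\varepsilon$. Take $\theta=(1,0,\dots,0)$. By (A.4) and (A.3) with $u\to\infty$, the bias of $\eta_1$ is at most $\sqrt\varepsilon$ in absolute value. Given $|X_1|$, the sign of $X_1$ has mean $\tanh|X_1|$. Jensen's inequality in the other coordinates gives

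$$\sqrt\varepsilon\ge(p-2)E\frac{|X_1|\tanh|X_1|}{\alpha X_1^2+p-1}\ge E\frac{|X_1|\tanh|X_1|}{\frac32X_1^2+2}.$$

The last expression is a positive absolute constant. ∎

The limited translation rule of [11], with parameter $D>0$, is

$$\delta_i^D=X_i-\operatorname{sgn}(X_i)\min\Big\{\frac{(p-2)|X_i|}S,\ D\Big(\frac{p-2}S\Big)^{1/2}\Big\}.$$

**THEOREM 6.2.** *Let $p\to\infty$ and $k/\sqrt p\to\infty$, with $k\le p$. Consider $\eta$ or $\eta^+$ with $\alpha/p\to\alpha_0\in(0,\infty)$, or $\delta^D$ with $D$ fixed. For all large $p$, some $k$-minimax estimator has both a strictly smaller MCR and a strictly larger saving than the rule considered.*

PROOF. At $\theta=(t,0,\dots,0)$, the first component of the rule converges in probability to $X_1+f(X_1)$, where

$$f(x)=-\frac{x}{1+\alpha_0x^2}\qquad\text{or}\qquad f(x)=-\operatorname{sgn}(x)\min(|x|,D).$$

Let the rule $x+f(x)$ have maximum risk $1+\varepsilon_0$, and risk $1-s_0$ at zero. Then $\varepsilon_0<\infty$ because $f$ is bounded, and $\varepsilon_0>0$ because the MLE is the only minimax rule in one dimension. By Fatou's lemma, the lower limit of the MCR is at least $1+\varepsilon_0$, and the upper limit of the saving is at most $s_0$.

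Suppose that $s_0=s_*(\varepsilon_0)$. Then $x+f(x)$ is admissible, since its average with a dominating rule would respect the bound $1+\varepsilon_0$ and have strictly smaller risk at zero. Every admissible rule is generalized Bayes (Brown [6]). That is, $f=H'/H$ almost everywhere, where $H(x)=\int\phi(x-t)\,dG(t)$ is finite for all $x$ and $G$ is a nonzero measure. Such an $H$ extends to an entire function.

This excludes the second $f$, which is not analytic. For the first $f$ it gives $(1+\alpha_0z^2)H'(z)=-zH(z)$ for all complex $z$. If $H$ vanishes to order $j\ge0$ at a root of $1+\alpha_0z^2$, then $2\alpha_0j=-1$, which is impossible. Hence $s_0<s_*(\varepsilon_0)$.

The function $s_*$ is concave, and so continuous on $(0,\infty)$. Choose $0<\varepsilon<\varepsilon_0$ with $s_*(\varepsilon)>s_0$, and apply Theorem 5.1. ∎

Theorem 6.2 concerns the two criteria used in [2]. It does not assert a smaller total risk at every $\theta$. We have not based any comparison on Table 1 of [2], for the reason given after Lemma 4.

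## Appendix

### Moments involving $U$

**LEMMA 1.** *For every $\theta$ and every $A$ with $|A|=k$,*

$$EU\le V,\qquad\sum_{i\in A}E\frac{X_i^2}{U^2}\le\frac{5k}4E\frac1U.$$

PROOF. Put

$$y=\frac1k\sum_{j\in A}Y_j,\qquad F=\sum_{j\notin A}Y_j,\qquad Z=\frac{F-(p-k)q_0}k,\qquad\mu=EZ.$$

Then $y$ and $Z$ are independent, and $U=L+(y+Z)^+$. By (2.2), $\mu\ge0$ and $EF\le k^2+k\mu$.

We bound the lower tail of $Z$ by Herbst's argument (see [5], Chapter 5). The Gaussian logarithmic Sobolev inequality states that

$$E(g^2\log g^2)-Eg^2\log Eg^2\le2E\|\nabla g\|^2$$

for continuously differentiable $g$. Take $g=e^{-uF/2}$ with $u>0$, and put $\Lambda(u)=\log Ee^{-uF}$. Since $\|\nabla F\|^2=4F$ and $\operatorname{Cov}(F,e^{-uF})\le0$,

$$u\Lambda'(u)-\Lambda(u)\le2u^2\,\frac{E(Fe^{-uF})}{Ee^{-uF}}\le2u^2EF.$$

Integrating $(\Lambda/u)'\le2EF$ gives $\Lambda(u)\le(-u+2u^2)EF$. With $u=1/k$ and $k\ge3$, this yields

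$$Ee^{-Z}\le e^{2-\mu/3}.\tag{A.1}$$

Write $Z^-=(-Z)^+$. Since $L\ge36$, we have $z(1+z/L)^2\le ze^{z/18}\le18e^{z-1}/17$ for $z\ge0$. So (A.1) implies

$$E\{Z^-(1+Z^-/L)^2\}\le3e^{-\mu/3}.\tag{A.2}$$

In particular $EZ^+\le\mu+3$, and $EU\le L+Ey+\mu+3\le V$.

Next, $L+y\le U+Z^-$ and $U\ge L$. Therefore

$$\frac{L+y}{1+Z^-/L}\le U\le(L+y)(1+Z^+/L).$$

By (A.2) and Jensen's inequality,

$$E\Big(\frac{Z^-}{U^2}\,\Big|\,y\Big)\le\frac{3e^{-\mu/3}}{(L+y)^2},\qquad E\Big(\frac1{U^2}\,\Big|\,y\Big)\ge\frac{e^{-(\mu+3)/18}}{(L+y)^2}.$$

As $3e^{1/6}<4$, we get $E(Z^-/U^2)\le4E(1/U^2)$. Finally, $X_i^2\le(\tau+\sqrt{Y_i})^2\le\frac54(Y_i+4\tau^2)$, so that

$$\sum_{i\in A}X_i^2\le\frac{5k}4(y+4\tau^2)\le\frac{5k}4(U-36+Z^-).$$

Divide by $U^2$ and take expectations. ∎

### The function $h$

**LEMMA 2.** *We have $|h'|\le M_n\phi$ and $h^2\le\frac92+\frac32M_n^2\phi$. Further,*

$$E\{h'(X_i)-\phi(X_i)\}=\psi(\theta_i)K_n(\theta_i).$$

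PROOF. The first bound holds because the weights $1-|j|/n$ sum to $n$. The function $h$ is odd, and

$$0<h(\infty)=\frac12\Big\{1+\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)e^{-j^2}\Big\}<\frac32.$$

Thus $|h(x)|\le\frac32+M_n\int_{|x|}^\infty\phi\le\frac32+\frac12M_ne^{-x^2/2}$, which gives the second bound.

The product $\phi(x)\phi(x-t)$ equals $\psi(t)$ times the $N(t/2,1/2)$ density at $x$. Hence

$$\int\phi(x)\phi(x-t)\cos2jx\,dx=\psi(t)e^{-j^2}\cos jt,$$

and the identity follows. ∎

### One-dimensional rules

The next lemma is an auxiliary bound, for which we claim no priority. It combines the information inequality method of Hodges and Lehmann [12] with Bernstein's inequality. The latter states that $|P'(0)|\le(N/u)\max_{|t|\le u}|P(t)|$ for a polynomial $P$ of degree at most $N$.

**LEMMA 3.** *Let $0<\rho\le1$. If a one-dimensional rule has risk $r(t)\le1+\rho$ for $|t|\le\rho^{-1/2}$, then $1-r(0)\le85\,\omega(\rho)$.*

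PROOF. Write the rule as $x+f(x)$, with bias $b(t)=E_tf$. Then $r-1=2b'+E_tf^2\ge2b'+b^2$. We first show that, for any $\rho>0$,

$$r\le1+\rho\ \text{ on }[t-u,t+u]\quad\Longrightarrow\quad|b(t)|\le\sqrt\rho+2/u.\tag{A.3}$$

Put $z=b-\sqrt\rho$. Wherever $z>0$ in this interval, $2z'\le-z^2$. If $z(t)>0$, then $z$ is positive on $[t-u,t]$, and $(1/z)'\ge1/2$ there. Hence $z(t)\le2/u$. The same argument for the function $-b(-\,\cdot)$ completes (A.3). Under the hypothesis of the lemma, it follows that $|b(t)|\le5\sqrt\rho$ for $|t|\le\frac12\rho^{-1/2}$.

We may assume $r(0)\le1$, so that $E_0f^2\le4$. Expanding $f$ in orthonormal Hermite polynomials gives

$$b(t)=\sum_{j\ge0}\frac{c_jt^j}{\sqrt{j!}},\qquad\sum_jc_j^2\le4.$$

Let $N=\lceil\log(e/\rho)\rceil$ and $u=\sqrt N/5$. Since $N\le2\log(e/\rho)\le2/\rho$, we have $u\le\frac12\rho^{-1/2}$. For $|t|\le u$ and $j>N$, the bound $j!\ge(j/e)^j$ gives $|t|^j/\sqrt{j!}\le3^{-j}$. The terms with $j>N$ therefore contribute at most $3^{-N}\le\sqrt\rho$.

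The Taylor polynomial of $b$ of degree $N$ is thus bounded by $6\sqrt\rho$ on $[-u,u]$. Bernstein's inequality gives $|b'(0)|\le30\sqrt{N\rho}$. Hence

$$1-r(0)\le-2b'(0)\le60\sqrt2\,\omega(\rho)\le85\,\omega(\rho).\qquad∎$$

### Reduction to one dimension

Let $\delta_1$ be an estimator of $\theta_1$ with finite risk. Let $\bar\delta(x)$ and $v(x)$ be the mean and variance of $\delta_1(x,X_2,\dots,X_p)$ when $\theta_2=\dots=\theta_p=0$. Let $r$ be the risk of the one-dimensional rule $\bar\delta$, and put

$$\bar v(t)=\int v(x)\phi(x-t)\,dx,\qquad\chi(t)=\exp(k^2e^{t^2}/p)-1.$$

**LEMMA 4.** *For all $t$,*

$$1+\Delta_1\big(\delta,(t,0,\dots,0)\big)=r(t)+\bar v(t).\tag{A.4}$$

*If, for a given $t$, $\Delta_1(\delta,t1_A)\le0$ for every $A$ with $1\in A$ and $|A|=k$, then*

$$r(t)^{1/2}\le1+\{\chi(t)\bar v(t)\}^{1/2}.\tag{A.5}$$

PROOF. Equation (A.4) is the decomposition into squared bias and variance, given $X_1$. For (A.5) we use the mixture calculation of sparse signal detection (Baraud [3]; see also [9]), and a change of measure in the manner of Brown and Low [8].

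Let $Q$ be the law of $(X_2,\dots,X_p)$ when a uniformly chosen set of $k-1$ of their means equals $t$ and the others are zero. Let $\mathcal L$ be its density with respect to the standard normal law. Under that law, $E\mathcal L^2=Ee^{t^2J}$, where $J$ is the size of the intersection of two independent such sets. Since $E\binom Jj\le(k^2/p)^j/j!$,

$$E\mathcal L^2=\sum_{j\ge0}(e^{t^2}-1)^jE\binom Jj\le1+\chi(t).$$

Put $\delta^Q(x)=E_Q\,\delta_1(x,X_2,\dots,X_p)$. By the hypothesis and Jensen's inequality, $\delta^Q$ has risk at most 1 at $t$. Also

$$\{\delta^Q(x)-\bar\delta(x)\}^2=\operatorname{Cov}\{\mathcal L,\delta_1(x,\cdot)\}^2\le\chi(t)v(x),$$

the covariance being taken under the standard normal law. The triangle inequality in $L^2$ of $N(t,1)$ gives (A.5). ∎

*Remark.* Table 1 of [2] reports an MCR of 1.000 for $\eta^+$ at $p=30$ and index 0.5, where the saving exceeds 0.46. This entry cannot be correct. For the associated rule $\bar\delta$, the notation of Lemma 3 gives $|c_1|\ge0.23$ and $\sum_{j\ge2}c_j^2\le r(0)\le1$. If the MCR is $1+\varepsilon$, then $|b|\le\sqrt\varepsilon$ by (A.3). The odd part of $b$ at $t=1/2$ then gives

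$$\sqrt\varepsilon\ge0.115-(\sinh\tfrac14-\tfrac14)^{1/2}>0.063.$$

So the MCR exceeds 1.003.
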